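\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{Asump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bh}{\mathbf h}
\newcommand{\bP}{\mathbf P}
\newcommand{\bA}{\mathbf A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{Stability Region and Backhaul Requirement of Joint User Scheduling in Large Zero-Forcing Coordinated MIMO Clusters near Full Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study a coordinated MIMO cluster of $N$ base stations (BSs) with $N$ antennas each. Every active BS serves one mobile station (MS) and nulls its signal at the MSs served by the others. We ask how much is gained by choosing these MSs jointly from the channel state information (CSI). We assume i.i.d.\ Rayleigh fading, boundedly many MSs per cell and a fixed number of BSs switched off by discontinuous transmission (DTX), and we let $N\to\infty$. If the average link qualities are bounded below and a positive fraction of the cells has at least two MSs, the stability region approaches, uniformly over the MSs, a set defined by a single inequality: the total large-deviation cost of the success probabilities must not exceed the total entropy of the user selection. With $K\ge2$ MSs in every cell and all BSs active, the optimal worst-cell beamforming gain converges to $\log K$. For a symmetric isolated cluster, outside a discrete set of thresholds, we obtain the throughput-optimal number of sleeping BSs, which is the same for all large $N$. Finally, we determine the order of the signaling needed when each BS sends one report per slot. Reports of $O(N^2\log N)$ bits reproduce any scheduler to within $o(N)$ packets per slot, whereas reports of $o(N^2\log N)$ bits gain only $o(N)$ packets per slot over ignoring the CSI. The achievability results allow exhaustive search over the schedules.
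\end{abstract}

\section{Introduction}

Coordinated beamforming removes the interference inside a cluster of BSs without sharing payload data \cite{Gesbert}. Cui, Lau and Wu \cite{CLW} build a two-timescale control architecture on it. A cluster has as many BSs as each BS has antennas. A controller that does not see the CSI decides which BSs transmit. A cluster manager (CM) then collects the CSI and selects one MS in each active cell so as to maximize a weighted sum of success probabilities under zero-forcing (ZF) \cite[Lemma 4]{CLW}. The stability analysis in \cite{CLW} takes one MS per cell, so it does not say what this maximization is worth.

The same selection problem has been studied algorithmically. For example, \cite{Jang,Wang} propose selection rules for coordinated scheduling and beamforming. The closest model to ours is that of Casta\~neda et al.\ \cite{Castaneda}, who compute the mean ZF gain of a given schedule, design metrics for the BSs to report, and evaluate the resulting selection numerically. They observe that the best schedule for one BS is in general not the best for the others. Analytical results on multiuser diversity mostly let the number of users grow with the antennas fixed \cite{YooGoldsmith,BangGesbert}. In that regime, Tajer and Wang \cite{TajerWang} show that a finite information exchange achieves the optimal capacity scaling.

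However, these results do not cover a large cluster with a few MSs per cell. The large-system analyses in \cite{Huh,Zakhour} use users chosen independently of the instantaneous fading. Channel-dependent selection in a large single cell is treated in \cite{Takeuchi} by the non-rigorous replica method. For fully loaded ZF network MIMO, \cite{Hosseini} finds numerically that semi-orthogonal selection does not prevent the per-BS rate from vanishing. To our knowledge, the optimal performance of the CM in a large cluster has not been determined, even for two MSs per cell. Three difficulties arise.

$\bullet$ {\bf Coupled Beams:} Replacing the MS of one cell moves the beam of every other BS. Hence the optimization does not separate over cells, and the order statistics of a single cell do not describe it.

$\bullet$ {\bf Stability of Every Queue:} A limit for the sum throughput says nothing about an individual MS. To obtain the stability region we must treat arbitrary weights, including weights concentrated on a few MSs.

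$\bullet$ {\bf Limited Backhaul:} A BS can report any function of its channels, and it can tailor the report to some of the schedules. A lower bound on the signaling must cover all such reports.

In this paper, we show that the coupling of the beams is itself a source of gain. When only boundedly many BSs sleep, changing a large constant number of the selected MSs almost redraws all the beams. The schedules then behave like the independent states of Derrida's random energy model \cite{Derrida}. Under Rayleigh fading and with boundedly many MSs per cell, we derive an outer bound on the stability region, which is asymptotically tight when the link qualities are bounded below and a positive fraction of the cells has a choice of MS (Theorem \ref{Thm:region}). We then obtain a sharp threshold for outage-free scheduling and the optimal DTX control of a symmetric isolated cluster (Theorem \ref{Thm:dtx}). Finally, we prove that with one report per BS, order $N^2\log N$ bits are necessary and sufficient to retain a gain proportional to the cluster size (Theorem \ref{Thm:backhaul}).

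Two methods are borrowed from other areas. The achievability proof adds one BS at a time, as constraints are added in the analysis of the binary perceptron \cite{Talagrand,PerkinsXu}. The backhaul converse observes the channel through slowly decreasing Gaussian noise, as in stochastic localization \cite{Eldan,ElAlaoui}.

\section{System Models}

In this section, we describe the cluster, the physical layer and the queues. Logarithms are natural unless a base is shown.

\subsection{Cluster Architecture and Physical Layer Model}

The cluster has $N$ BSs with $N$ antennas each. We fix a DTX pattern with $n$ active BSs, labeled $1,\dots,n$, and put
\[
r=N-n+1 .
\]
Thus $r-1$ BSs sleep. In \cite{CLW} the grid supplies any energy that the battery lacks, so the energy state affects the service of packets only through the control actions, and we do not track it. Cell $b$ has a set $\cK_b$ of single-antenna MSs, with $1\le K_b=|\cK_b|\le K$. In all limits, $r$ and $K$ are fixed and $n\to\infty$.

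\begin{Asump}[Rayleigh Fading]\label{As:fading}
The fading vectors $\bh_{k,b}\in\mathbb C^N$ from BS $b$ to MS $k$ are $\mathcal{CN}(0,\mathbf I)$, independently over $k$, $b$ and slots. BS $b$ knows its local CSI $\mathbf H_b=(\bh_{k,b})_{k\in\cK_1\cup\dots\cup\cK_n}$.
\end{Asump}

Assumption \ref{As:fading} holds throughout. A {\em schedule} is a vector $\sigma\in\prod_b\cK_b$. Let $\bP_b(\sigma)$ be the orthogonal projector onto the complement of the {\em nulling vectors} $\{\bh_{\sigma_c,b}:c\ne b\}$. It has rank $r$ almost surely. As in \cite{CLW}, BS $b$ uses the ZF beam with the largest gain, and this gain is
\begin{equation}
G_b(\sigma)=\|\bP_b(\sigma)\bh_{\sigma_b,b}\|^2 .
\end{equation}
Let $G$ denote a Gamma$(r,1)$ random variable. Each $G_b(\sigma)$ has the law of $G$. The functions $G_1(\cdot),\dots,G_n(\cdot)$ are independent, because $G_b(\cdot)$ depends only on $\mathbf H_b$.

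A packet sent to MS $k$ with gain $g$ succeeds with probability $\phi_k(g)$, where $\phi_k:[0,\infty)\to[0,1]$ is nondecreasing. We write $q_k=\E\phi_k(G)$. In the model of \cite{CLW},
\[
\phi_k(g)=\Pr\big[P_bL_{k,b}\,g\ge\delta_k(N_0+I^{\rm out}_k)\big],
\]
with transmit power $P_b$, path gain $L_{k,b}$, SINR threshold $\delta_k$ and noise power $N_0$. The other clusters form their beams from their own CSI. Hence, for a given DTX pattern, the inter-cluster interference $I^{\rm out}_k$ is a fixed weighted sum of independent exponential variables, independent of the CSI of our cluster. For an isolated cluster we obtain the {\em threshold model} $\phi_k(g)=\mathbf 1[g\ge\theta_k]$.

\begin{Asump}[Link Quality]\label{As:link}
There is a constant $\Theta>0$ such that $\phi_k(g)\ge1-\Theta/g$ for all $k$ and all $g>0$.
\end{Asump}

By Markov's inequality, Assumption \ref{As:link} holds whenever $\delta_k(N_0+\E I^{\rm out}_k)\le\Theta P_bL_{k,b}$. The path gains are otherwise arbitrary.

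\subsection{Scheduling Policy and Queue Stability}

Each MS has an infinite buffer with i.i.d.\ Bernoulli arrivals of rate $\lambda_k$. A selected MS with an empty buffer is sent a dummy packet.

\begin{Def}[Scheduler and Stability Region]
A scheduler is a possibly randomized map from $(\mathbf H_1,\dots,\mathbf H_n)$ to a schedule $\hat\sigma$. Its service rates are
\[
\mu_k=\E\big[\mathbf 1[\hat\sigma_b=k]\,\phi_k(G_b(\hat\sigma))\big],\qquad k\in\cK_b .
\]
The stability region $\cC$ is the closure of the set of vectors $\lambda\ge0$ such that $\lambda\le\mu$ for some scheduler.
\end{Def}

The set $\cC$ is compact and convex. It is standard \cite{Neely} that no policy stabilizes arrival rates outside $\cC$, and that the rule
\begin{equation}\label{eqn:mw}
\hat\sigma\in\arg\max_\sigma\sum_b w_{\sigma_b}\phi_{\sigma_b}(G_b(\sigma)),
\end{equation}
with $w_k$ equal to the queue length $Q_k$, stabilizes all rates in its interior. The scheduling rule of \cite[Lemma 4]{CLW} is \eqref{eqn:mw} with differences of potential functions as weights. We denote by $V(w)$ the expected value of the maximum in \eqref{eqn:mw}. For $w\ge0$ we have $V(w)=\max_{\lambda\in\cC}w\cdot\lambda$.

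\section{Stability Analysis}

In this section, the CM knows the CSI of the whole cluster. We first establish two properties of the ZF gains. We then derive the stability region and the optimal DTX control.

\subsection{Structure of the Zero-Forcing Gains}

We write $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable.

\begin{Lem}[Decorrelation of the Beams]\label{Lem:decor}
Suppose that $\sigma$ and $\tau$ differ in exactly $d$ cells other than $b$. For every integer $p\ge1$ and all measurable $u,u'$ with values in $[-1,1]$,
\[
\|\tr\bP_b(\sigma)\bP_b(\tau)\|_{L^p}\le\frac{r(r+p)}{r+d},\qquad
\big|\Cov\big(u(G_b(\sigma)),u'(G_b(\tau))\big)\big|\le\frac r{\sqrt{r+d}} .
\]
\end{Lem}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

The bounds depend on $d$ rather than on $d/n$. Thus two schedules that agree in almost all cells can have almost independent gains. The choices made in the other cells play the role of the artificial beam fluctuations in opportunistic beamforming \cite{VTL}.

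For a distribution $x_b=(x_k)_{k\in\cK_b}$, let $H(x_b)=-\sum_{k\in\cK_b}x_k\log x_k$. In the next lemma, $W_k$ is the density, relative to the law of $G$, of the gain that we would like MS $k$ to see.

\begin{Lem}[Existence of Schedules with Prescribed Gains]\label{Lem:exist}
Fix $A\ge1$ and $\kappa,\eta>0$. For each $b$ let $x_b$ be a distribution on $\cK_b$. For each $k$ let $W_k:[0,\infty)\to[0,A]$ be nondecreasing with $\E W_k(G)=1$. Suppose that
\begin{equation}\label{eqn:surplus}
\sum_b\Big(H(x_b)-\sum_{k\in\cK_b}x_k\E[W_k(G)\log W_k(G)]\Big)\ge\kappa n .
\end{equation}
Let $\omega(\sigma)=\prod_b x_{\sigma_b}W_{\sigma_b}(G_b(\sigma))$. Then, for $n\ge n_0(r,K,A,\kappa,\eta)$,
\[
\Pr\Big[\sum_\sigma\omega(\sigma)\ge e^{-\eta n}\Big]\ge1-n^{-2}.
\]
\end{Lem}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

\subsection{Stability Region of a Large Cluster}

Define
\[
\Lambda_k(s)=\log\E e^{s\phi_k(G)},\qquad I_k(f)=\sup_{s\ge0}\{sf-\Lambda_k(s)\}.
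\]
In the threshold model, $I_k(f)=0$ for $f\le q_k$, and for $f>q_k$ it is the binary divergence
\[
I_k(f)=D(f\|q_k)=f\log\frac f{q_k}+(1-f)\log\frac{1-f}{1-q_k}.
\]

\begin{Def}[Entropy Region]
The region $\cC^*$ consists of all $\lambda\ge0$ for which there are distributions $x_b$ and numbers $f_k\in[0,1]$ with $\lambda_k\le x_kf_k$ for all $k$ and
\begin{equation}\label{eqn:entropy}
\sum_k x_kI_k(f_k)\le\sum_b H(x_b),
\end{equation}
where $0\cdot\infty=0$.
\end{Def}

\begin{Thm}[Stability Region]\label{Thm:region}
\begin{enumerate}
\item[(a)] For every $n$, we have $\cC\subseteq\cC^*$.
\item[(b)] Let $\varepsilon>0$. Suppose that Assumption \ref{As:link} holds, that at least $\varepsilon n$ cells have two or more MSs, and that $n\ge n_0(r,K,\Theta,\varepsilon)$. Then for every $\lambda\in\cC^*$, the vector with entries $(\lambda_k-\varepsilon)^+$ belongs to $\cC$.
\end{enumerate}
\end{Thm}
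\begin{IEEEproof} See Appendix C. \end{IEEEproof}

\begin{Rem}[Interpretation of Theorem \ref{Thm:region}]
Here $x_k$ is the probability that MS $k$ is selected, and $f_k$ is its success probability when selected. Raising this probability from $q_k$ to $f_k$ costs $I_k(f_k)$, and the entropy of the selection pays for it. There is one constraint for the whole cluster, so multiuser diversity can be transferred between cells. For example, take $r=1$ and a common threshold $\theta$, so that $I_k(1)=\theta$. Let half of the cells have two MSs and the others one. If $\theta\le\frac12\log2$, every cell can carry a load close to one packet per slot, including the cells with no choice of MS.
\end{Rem}

\begin{Cor}[Value and Backlog of the Scheduling Rule]\label{Cor:value}
Assume the hypotheses of Theorem \ref{Thm:region}(b). For every $w\ge0$,
\[
0\le\inf_{s>0}\frac1s\sum_b\log\sum_{k\in\cK_b}\E e^{sw_k\phi_k(G)}-V(w)\le\varepsilon\sum_kw_k .
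\]
If $(\lambda_k+2\varepsilon)_k\in\cC^*$, then rule \eqref{eqn:mw} with $w_k=Q_k$ keeps the time-average expected backlog of the cluster at most $n/\varepsilon$.
\end{Cor}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

\subsection{Outage-Free Scheduling and Optimal DTX Control}

Let $\bar F_r(\theta)=\Pr[G\ge\theta]=e^{-\theta}\sum_{i<r}\theta^i/i!$.

\begin{Thm}[Outage-Free Threshold and Optimal DTX]\label{Thm:dtx}
Suppose that every cell has exactly $K\ge2$ MSs.
\begin{enumerate}
\item[(a)] As $n\to\infty$, $\max_\sigma\min_bG_b(\sigma)$ converges in probability to the solution of $\bar F_r(\theta)=1/K$. For $r=1$ the limit is $\log K$.
\item[(b)] Consider an isolated cluster with a fixed common threshold $\theta>0$ such that $K\bar F_{j+1}(\theta)\ne1$ for all $j\ge0$. Let
\[
j^*=\min\{j\ge0:K\bar F_{j+1}(\theta)>1\}.
\]
The maximum expected number of packets delivered per slot, over all DTX and scheduling policies, is $N-j^*+O(1/N)$. This holds even if the DTX control may use the CSI. It is attained, up to $O(1/N)$, by putting any fixed $j^*$ BSs to sleep. Any other number of sleeping BSs loses at least $1-o(1)$ packets per slot.
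\end{enumerate}
\end{Thm}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

\begin{Rem}[Cost of the Two-Timescale Constraint]
The DTX controller of \cite{CLW} is denied the CSI for practical reasons. In the setting of Theorem \ref{Thm:dtx}(b), this restriction costs the whole cluster only $O(1/N)$ packets per slot.
\end{Rem}

\section{Backhaul Requirement of Joint Scheduling}

In this section, we limit the signaling from the BSs to the CM. Each BS still computes its beam from its exact local CSI, so the reports serve only to select the MSs.

\begin{Def}[$R$-Bit Scheduler]
In an $R$-bit scheduler, each BS $b$ sends one message $m_b$, which is a function of $\mathbf H_b$ taking at most $2^R$ values. The CM computes $\hat\sigma$ from $(m_1,\dots,m_n)$. All these maps may depend on side information independent of the current CSI, such as queue states, energy states or random seeds. Their computational cost is unrestricted.
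\end{Def}

The next lemma says that short reports predict the outcome of only subexponentially many schedules.

\begin{Lem}[Few Schedules Are Predictable]\label{Lem:predict}
For every $\eta\in(0,1)$ there are $\gamma>0$ and $n_0$, depending only on $r,K,\eta$, with the following property. Let $n\ge n_0$ and $R\le\gamma n^2\log n$, and let each $m_b$ be a function of $\mathbf H_b$ with at most $2^R$ values. Put
\[
X_b(\sigma)=\phi_{\sigma_b}(G_b(\sigma))-q_{\sigma_b},\qquad Y_b(\sigma)=\E[X_b(\sigma)\mid m_b].
\]
Then the set $\cA=\{\sigma:\sum_b\E|Y_b(\sigma)|>\eta n\}$ has fewer than $e^{\eta n}$ elements.
\end{Lem}
\begin{IEEEproof} See Appendix E. \end{IEEEproof}

\begin{Thm}[Order of the Backhaul Requirement]\label{Thm:backhaul}
For every $\varepsilon>0$ there are $\gamma>0$ and $n_0$, depending only on $r,K,\varepsilon$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
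\item[(a)] Every $R$-bit scheduler with $R\le\gamma n^2\log n$ satisfies
\[
\sum_k|\mu_k-x_kq_k|\le\varepsilon n,
\]
where $x_k$ is the probability that it selects MS $k$.
\item[(b)] Let $R\ge12KN^2\log_2N$. For every scheduler with rates $\mu$ there is an $R$-bit scheduler with rates $\mu'$ such that $\sum_k|\mu_k-\mu'_k|\le\varepsilon n$.
\end{enumerate}
\end{Thm}
\begin{IEEEproof} See Appendix F. \end{IEEEproof}

\begin{Rem}[Interpretation of Theorem \ref{Thm:backhaul}]
The rates $x_kq_k$ are those of a scheduler that ignores the CSI. The local CSI of a BS has at most $KN^2$ complex entries. Hence any fixed number of bits per entry, however they are encoded, gives a vanishing gain per cell. Order $\log N$ bits per entry give the whole gain.
\end{Rem}

\section{Results and Discussions}

In this section, we evaluate the limits above for an isolated cluster with a common threshold $\theta$.

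\subsection{Effect of Joint Scheduling}

Let all BSs be active and let each cell have $K\ge2$ equally loaded MSs. By Theorem \ref{Thm:region} and the convexity of $I_k$, the maximum stable load per cell converges to the largest $f\le1$ with $D(f\|e^{-\theta})\le\log K$. Table \ref{Tab} compares this limit with two baselines.

$\bullet$ {\bf Baseline 1 [CSI-Blind Selection]:} The load is $e^{-\theta}$. By Theorem \ref{Thm:backhaul}(a), this is also the limit for reports of $o(N^2\log N)$ bits.

$\bullet$ {\bf Baseline 2 [Decoupled Cells]:} In a hypothetical system where each cell picks the best of $K$ independent exponential gains without disturbing the others, the load is $1-(1-e^{-\theta})^K$.

\begin{table}[h]
\centering
\caption{Limiting stable load per cell for $K=2$ and $r=1$.}\label{Tab}
\begin{tabular}{l|cccc}
$\theta$ & $\log2$ & $1$ & $2$ & $4$\\\hline
Baseline 1 & 0.500 & 0.368 & 0.135 & 0.018\\
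Baseline 2 & 0.750 & 0.600 & 0.252 & 0.036\\
Joint scheduling & 1 & 0.925 & 0.646 & 0.328
\end{tabular}
\end{table}

In each column the coupled cluster outperforms the decoupled cells. The gain can also be expressed in transmit power, since $\theta$ is inversely proportional to it. Baseline 1 needs $\theta\le0.0101$ for an outage probability of $1\%$. Joint scheduling with $K=2$ has vanishing outage for every $\theta<\log2$, a saving of about $18$ dB.

\subsection{Effect of Sleeping BSs}

Each sleeping BS frees one spatial dimension at every other BS, so DTX can substitute for joint scheduling. With $j$ sleeping BSs and CSI-blind selection, the cluster falls short of $N$ packets per slot by $j+(N-j)(1-\bar F_{j+1}(\theta))$. For fixed $\theta$, we have $1-\bar F_{j+1}(\theta)=e^{-(1+o(1))j\log j}$. The smallest shortfall is therefore $(1+o(1))\log N/\log\log N$, against the constant $j^*$ under joint scheduling. Both are a vanishing fraction of $N$. Thus the large gains in Table \ref{Tab} are gains at a fixed number of spare dimensions. A designer who can afford a slowly growing number of sleeping BSs can dispense with the reports and the search.

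\section{Summary}

We have determined what joint user scheduling achieves in a large ZF coordinated MIMO cluster with Rayleigh fading, boundedly many MSs per cell and a fixed number of sleeping BSs. Under the hypotheses of Theorem \ref{Thm:region}, the stability region is governed by one entropy budget shared by all cells. In the symmetric case this gives a sharp outage-free threshold and the optimal number of sleeping BSs. With one report per BS, the signaling needed to retain the gain has order $N^2\log N$ bits. Our proofs give no useful value of $n_0$, and they do not show that good schedules can be found in polynomial time. The backhaul converse does not cover interactive protocols.

\appendices

\section*{Appendix A: Preliminaries and Proof of Lemma \ref{Lem:decor}}

We use four elementary facts.

{\bf (F1)} In an $m$-dimensional complex space, let $\boldsymbol\Pi$ be a fixed orthogonal projector of rank $i$, and let $\bP$ be a uniformly random one of rank $\ell$. Then
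\[
\E\tr\boldsymbol\Pi\bP=i\ell/m,\qquad\|\tr\boldsymbol\Pi\bP\|_{L^p}\le i(\ell+p)/m .
\]
Indeed, the trace is a sum of $i$ Beta$(\ell,m-\ell)$ variables, each with $p$-th moment $\prod_{j<p}\frac{\ell+j}{m+j}$.

{\bf (F2)} If $\bA$ is a $d\times(d+r)$ matrix with i.i.d.\ $\mathcal{CN}(0,1)$ entries, then $\E\tr(\bA\bA^*)^{-1}=d/r$. Indeed, each diagonal entry of the inverse is the reciprocal of the squared distance from one row to the span of the others, and this squared distance is Gamma$(r+1,1)$.

{\bf (F3)} Let $G,G'$ both be Gamma$(r,1)$ with $\Pr[|G-G'|>a]\le a$, and let $\phi$ be nondecreasing with values in $[0,1]$. Then $\E|\phi(G)-\phi(G')|\le3a$. Indeed, extend $\phi$ by zero to negative arguments. The expectation is at most $a+\E[\phi(G+a)-\phi(G-a)]$, and the density of $G$ is at most $1$.

{\bf (F4)} Let $\eta\in(0,1)$. For each $\sigma$ in some set of schedules, let $e_1(\sigma),\dots,e_n(\sigma)\in[0,1]$ be independent with $\sum_b\E e_b(\sigma)\le\eta n$. Then
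\[
\E\max_\sigma\sum_be_b(\sigma)\le\frac{n(1+\log K)}{\log(1/\eta)} .
\]
Indeed, for $s=\log(1/\eta)$ we have $\E\exp(s\sum_be_b(\sigma))\le\exp((e^s-1)\eta n)\le e^n$. Sum over at most $K^n$ schedules and apply Jensen's inequality.

We now prove Lemma \ref{Lem:decor}. Condition on the $n-1-d$ common nulling vectors. Then $\bP=\bP_b(\sigma)$ and $\bP'=\bP_b(\tau)$ are independent uniformly random projectors of rank $r$ in a space of dimension $r+d$. The first bound follows from (F1).

Next, condition on $\bP$ and $\bP'$. Both gains still have the law of $G$, so the covariance is the mean of the conditional covariance. The latter is zero if $\sigma_b\ne\tau_b$. Otherwise the gains are functions of $\bP\bh$ and $\bP'\bh$ for one Gaussian vector $\bh$. The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation \cite[Ch.\ 10]{Janson}, which here is $\|\bP\bP'\|\le(\tr\bP\bP')^{1/2}$. By (F1), its mean is at most $r/\sqrt{r+d}$.

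\section*{Appendix B: Proof of Lemma \ref{Lem:exist}}

{\em Step 1 (One BS).} Let $a>0$, and let $\pi$ be a deterministic distribution on schedules with $\max_\sigma\pi(\sigma)\le e^{-an}$. We claim that, uniformly in $\pi$, $b$ and the functions $W_k$,
\begin{equation}\label{eqn:onestep}
\Pr\Big[\sum_\sigma\pi(\sigma)W_{\sigma_b}(G_b(\sigma))<e^{-\eta}\Big]=O(n^{-5}).
\end{equation}
Choose $\beta>0$ such that, for large $n$, a Hamming ball of radius $\beta n+1$ contains at most $e^{an/2}$ schedules. Two independent samples from $\pi$ then differ in more than $\beta n$ cells other than $b$, except with probability $e^{-an/2}$. Put $\boldsymbol\Gamma=\sum_\sigma\pi(\sigma)\bP_b(\sigma)$. Minkowski's inequality and Lemma \ref{Lem:decor} give
\[
\|\tr\boldsymbol\Gamma^2\|_{L^{10}}\le re^{-an/2}+\frac{r(r+10)}{\beta n}=O(1/n).
\]
By Markov's inequality, $\|\boldsymbol\Gamma\|\le(\tr\boldsymbol\Gamma^2)^{1/2}\le n^{-1/4}$ with probability $1-O(n^{-5})$.

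Let $u_k(y)=W_k(y^2)\mathbf 1[y\ge0]$ and $\tilde u_k(y)=\delta^{-1}\int_{y-\delta}^yu_k(z)\,dz$. The function $\tilde u_k$ is $(A/\delta)$-Lipschitz, and $u_k(y-\delta)\le\tilde u_k(y)\le u_k(y)$. Since $\sqrt G$ has a density bounded by some $C_r$, we have $\E\tilde u_k(\sqrt G)\ge1-C_rA\delta$. Fix $\delta$ with $1-C_rA\delta>e^{-\eta}$. The sum in \eqref{eqn:onestep} is at least
\[
F=\sum_\sigma\pi(\sigma)\,\tilde u_{\sigma_b}\big(\|\bP_b(\sigma)\bh_{\sigma_b,b}\|\big).
\]
Condition on the channels from BS $b$ to the other cells. They determine all the projectors, and the conditional mean of $F$ is at least $1-C_rA\delta$. If the direct channels $(\bh_{k,b})_{k\in\cK_b}$ change by $(\mathbf e_k)$, then $F$ changes by at most
\[
\frac A\delta\Big(\sum_\sigma\pi(\sigma)\|\bP_b(\sigma)\mathbf e_{\sigma_b}\|^2\Big)^{1/2}
\le\frac A\delta\|\boldsymbol\Gamma\|^{1/2}\Big(\sum_k\|\mathbf e_k\|^2\Big)^{1/2}.
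\]
When $\|\boldsymbol\Gamma\|\le n^{-1/4}$, Gaussian concentration for Lipschitz functions bounds the conditional probability of $F<e^{-\eta}$ by $\exp(-\Omega(n^{1/4}))$. This proves \eqref{eqn:onestep}.

{\em Step 2 (No schedule has a large weight).} For $0\le i\le n$ let
\[
\omega_i(\sigma)=\prod_{b\le n}x_{\sigma_b}\prod_{b\le i}W_{\sigma_b}(G_b(\sigma)),\qquad Z_i=\sum_\sigma\omega_i(\sigma).
\]
Fix $i$. Put $p_k=x_kW_k(G)$ in the cells $b\le i$, and $p_k=x_k$ in the other cells. For $s\in(0,1]$ and $p\in[0,A]$, Taylor's theorem gives $p^{1+s}\le p+sp\log p+\frac12As^2p\log^2p$. The function $p\log^2p$ is bounded on $[0,A]$. Hence, with $C=C(K,A)$,
\[
\E\sum_\sigma\omega_i(\sigma)^{1+s}=\prod_b\sum_{k\in\cK_b}\E p_k^{1+s}
\le\exp\Big(s\sum_k\E[p_k\log p_k]+Cs^2n\Big)\le e^{-s\kappa n+Cs^2n}.
\]
The last step uses \eqref{eqn:surplus} and $\E[W_k\log W_k]\ge0$. Fix $s\le\min\{1,\kappa/(2C)\}$ and put $a=s\kappa/16$. By Markov's inequality, with probability at least $1-(n+1)e^{-s\kappa n/4}$,
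\begin{equation}\label{eqn:flat}
\max_\sigma\omega_i(\sigma)\le e^{-2an}
\end{equation}
holds for all $i$.

{\em Step 3 (Adding the BSs one at a time).} We may assume that $\eta\le a$. We have $Z_0=1$. Suppose that $Z_{i-1}\ge e^{-\eta(i-1)}$ and that \eqref{eqn:flat} holds at index $i-1$. Then $\pi=\omega_{i-1}/Z_{i-1}$ satisfies $\max\pi\le e^{-an}$. These two conditions and $\pi$ depend only on $\mathbf H_1,\dots,\mathbf H_{i-1}$, and
\[
Z_i/Z_{i-1}=\sum_\sigma\pi(\sigma)W_{\sigma_i}(G_i(\sigma)).
\]
By \eqref{eqn:onestep}, $Z_i\ge e^{-\eta i}$ except with conditional probability $O(n^{-5})$. A union bound over $i$ gives $\Pr[Z_n<e^{-\eta n}]=O(n^{-4})$, which proves the lemma.

\section*{Appendix C: Proof of Theorem \ref{Thm:region} and Corollary \ref{Cor:value}}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:region}(a)]
Given a scheduler, let $x_k$ be the probability that it selects $k$, and write $\mu_k=x_kf_k$ with $f_k\in[0,1]$. For arbitrary $s_k\ge0$, put
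\[
\omega(\sigma)=\prod_bx_{\sigma_b}\exp\big(s_{\sigma_b}\phi_{\sigma_b}(G_b(\sigma))-\Lambda_{\sigma_b}(s_{\sigma_b})\big).
\]
Then $\E\sum_\sigma\omega(\sigma)=1$. By Jensen's inequality,
\[
\sum_kx_k\big(\log x_k+s_kf_k-\Lambda_k(s_k)\big)=\E\log\omega(\hat\sigma)\le\log\E\sum_\sigma\omega(\sigma)=0 .
\]
Taking the supremum over the $s_k$ gives \eqref{eqn:entropy}. The left side of \eqref{eqn:entropy} is a supremum of continuous functions of $(x,f)$, so $\cC^*$ is closed. Hence $\cC\subseteq\cC^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:region}(b)]
The set $\cC$ is compact, convex and closed under decreasing coordinates within the nonnegative orthant. If $((\lambda_k-\varepsilon)^+)_k\notin\cC$, there is therefore a separating vector $w\ge0$, which may be taken to vanish wherever $\lambda_k\le\varepsilon$. So it suffices to prove that
\begin{equation}\label{eqn:goal}
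V(w)\ge w\cdot\lambda-\varepsilon n\qquad\text{whenever }w\ge0\text{ and }\sum_kw_k=n .
\end{equation}
Let $(x,f)$ certify that $\lambda\in\cC^*$. Assume $\varepsilon\le1$, and put
\[
\zeta=\varepsilon/5,\qquad g_0=\Theta/\zeta,\qquad \bar q=\Pr[G\ge g_0],\qquad \bar s=\zeta^{-1}\log(1/\bar q).
\]
We call the $b$-th term in \eqref{eqn:surplus} the {\em surplus} of cell $b$. It equals $-\sum_{k\in\cK_b}\E[p_k\log p_k]$ with $p_k=x_kW_k(G)$. Thus it is concave in $(p_k)$ and is at most $\log K$.

{\em Step 1 (Bounded densities).} By Assumption \ref{As:link}, $\phi_k(g_0)\ge1-\zeta$. By convexity, $\Lambda_k'(\bar s)\ge\Lambda_k(\bar s)/\bar s\ge1-2\zeta$. Let $s_k\le\bar s$ be the least $s\ge0$ with $\Lambda'_k(s)\ge\min\{f_k,1-2\zeta\}$, and put $W_k=\exp(s_k\phi_k-\Lambda_k(s_k))$. This function is nondecreasing, has mean one, and is at most $A=e^{\bar s}$. Moreover,
\[
\E[W_k\phi_k]=\Lambda_k'(s_k)\ge f_k-2\zeta,\qquad
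\E[W_k\log W_k]=s_k\Lambda_k'(s_k)-\Lambda_k(s_k)\le I_k(f_k),
\]
because either $s_k=0$ or $\Lambda'_k(s_k)\le f_k$. By \eqref{eqn:entropy}, the total surplus is nonnegative.

{\em Step 2 (Positive surplus).} Replace $x_kW_k$ by $(1-\zeta)x_kW_k+\zeta/K_b$, and $x_k$ by $(1-\zeta)x_k+\zeta/K_b$. The new $W_k$ is a convex combination of the old one and the constant $1$. By concavity, the total surplus is now at least $\zeta\sum_b\log K_b\ge2\kappa n$, where $\kappa=\frac12\zeta\varepsilon\log2$. We also have
\begin{equation}\label{eqn:target}
x_k\E[W_k\phi_k]\ge\lambda_k-3\zeta .
\end{equation}

{\em Step 3 (Heavy cells).} Let $L=\kappa^{-1}\log(K/\bar q)$. Call a cell {\em heavy} if its weights sum to more than $L$, and {\em light} otherwise. There are at most $n/L$ heavy cells. In each of them, replace $x_b$ by a point mass on an MS of largest weight, and put $W_k(g)=\mathbf 1[g\ge g_0]/\bar q\le A$. This lowers the surplus of the cell by at most $\log(K/\bar q)$, so \eqref{eqn:surplus} holds. Define $\omega$ as in Lemma \ref{Lem:exist}. Since $\sum_{k\in\cK_b}\lambda_k\le1$, every schedule with $\omega(\sigma)>0$ satisfies, in each heavy cell,
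\begin{equation}\label{eqn:heavy}
w_{\sigma_b}\phi_{\sigma_b}(G_b(\sigma))\ge(1-\zeta)\max_{k\in\cK_b}w_k\ge\sum_{k\in\cK_b}w_k(\lambda_k-\zeta).
\end{equation}

{\em Step 4 (Light cells).} Let $T(\sigma)=\sum_{b\ \rm light}w_{\sigma_b}\phi_{\sigma_b}(G_b(\sigma))$. Weighting the pairs (schedule, CSI) by $\omega$ defines a probability law. Under it, $T$ is a sum of at most $n$ independent variables in $[0,L]$. By \eqref{eqn:target}, its mean $\bar T$ is at least the sum of $w_k(\lambda_k-3\zeta)$ over the MSs of the light cells. With $\eta=\zeta^2/L^2$, Hoeffding's inequality gives
\[
\E\sum_\sigma\omega(\sigma)\mathbf 1[T(\sigma)<\bar T-\zeta n]\le e^{-2\eta n}.
\]
So this sum is less than $e^{-\eta n}$ with probability at least $1-e^{-\eta n}$. By Lemma \ref{Lem:exist}, the unrestricted sum is at least $e^{-\eta n}$ with probability at least $1-n^{-2}$. When both events occur, some schedule has $\omega(\sigma)>0$ and $T(\sigma)\ge\bar T-\zeta n$. By \eqref{eqn:heavy}, its value in \eqref{eqn:mw} is at least $w\cdot\lambda-4\zeta n$. Since all values are nonnegative and $w\cdot\lambda\le n$, we obtain \eqref{eqn:goal} once $n^{-2}+e^{-\eta n}\le\zeta$. All constants depend only on $r,K,\Theta,\varepsilon$.
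\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{Cor:value}]
Let $\psi(s)=\sum_b\log\sum_{k\in\cK_b}e^{\Lambda_k(sw_k)}$. By Theorem \ref{Thm:region}, the first claim follows once we show that $\max_{\lambda\in\cC^*}w\cdot\lambda=\inf_{s>0}\psi(s)/s$. If $(x,f)$ satisfies \eqref{eqn:entropy}, then
\[
s\sum_kw_kx_kf_k\le\sum_kx_k\big(I_k(f_k)+\Lambda_k(sw_k)\big)\le\sum_bH(x_b)+\sum_kx_k\Lambda_k(sw_k)\le\psi(s).
\]
Conversely, take $x_k\propto e^{\Lambda_k(sw_k)}$ within each cell and $f_k=\Lambda_k'(sw_k)$. This choice has value $\psi'(s)$, and its slack in \eqref{eqn:entropy} is $\psi(s)-s\psi'(s)$. The slack is positive at $s=0$. If it vanishes at some $s$, the value there is $\psi(s)/s$. Otherwise every $s$ is feasible, and $\sup_s\psi'(s)=\lim_{s\to\infty}\psi(s)/s$ by convexity. This proves the identity.

For the second claim, Theorem \ref{Thm:region}(b) gives $V(Q)\ge\sum_kQ_k(\lambda_k+\varepsilon)$. Hence the conditional expected increase of $\sum_kQ_k^2$ in one slot is at most $n+\sum_k\lambda_k-2\varepsilon\sum_kQ_k\le2n-2\varepsilon\sum_kQ_k$. Summing over slots gives the bound.
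\end{IEEEproof}

\section*{Appendix D: Proof of Theorem \ref{Thm:dtx}}

(a) Let $q=\bar F_r(\theta)$. If $Kq<1$, the probability that some schedule has all gains at least $\theta$ is at most $(Kq)^n\to0$. If $Kq>1$, apply Lemma \ref{Lem:exist} with $x_k=1/K$, $W_k(g)=\mathbf 1[g\ge\theta]/q$ and $\kappa=\log(Kq)$. With probability at least $1-n^{-2}$ some schedule has $\omega(\sigma)>0$, and all its gains are at least $\theta$.

(b) With $j^*$ sleeping BSs we have $r=j^*+1$ and $n=N-j^*$. By the proof of (a), at least $n(1-n^{-2})$ packets are delivered in expectation. A pattern with $j$ sleeping BSs never delivers more than $N-j$ packets, which settles all $j\ge j^*$. For $j<j^*$, take a union bound over the patterns, the schedules and the sets of $N-j^*$ active BSs. The probability that any pattern with $j$ sleeping BSs can deliver $N-j^*$ or more packets is at most
\[
N^j\,K^N\,N^{j^*}\,\bar F_{j+1}(\theta)^{N-j^*}.
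\]
This is exponentially small, since $K\bar F_{j+1}(\theta)<1$. All the claims follow.

\section*{Appendix E: Proof of Lemma \ref{Lem:predict}}

Suppose that $|\cA|\ge e^{\eta n}$. We construct order $\log n$ distributions on $\cA$. Predicting a sample from each of them requires order $n^2$ bits about a different range of precisions of the channel, and these requirements add up. Below, $C$ denotes constants depending only on $r,K,\eta$.

{\em Step 1 (Distributions on $\cA$).} Call a set of cells {\em shattered} if each of its cells $c$ has two distinct MSs $k_c^0,k_c^1$ such that every choice of one of the two in each cell extends to a member of $\cA$. The generalized Sauer lemma \cite{HausslerLong} states that if no shattered set has more than $D$ cells, then $|\cA|\le\sum_{i\le D}\binom niK^{2i}$. Hence, for some $\beta=\beta(K,\eta)>0$ and large $n$, there is a shattered set that is a disjoint union $J\cup J'$ with $|J|,|J'|\ge\beta n$. Fix one extension in $\cA$ for each choice.

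For $1\le d\le n^{1/6}$, define a distribution $\nu_d$ on $\cA$ as follows. Choose $k_c^1$ on a uniformly random $d$-subset $S\subseteq J$ and $k_c^0$ on $J\setminus S$. Make independent fair choices on $J'$, and take the fixed extension.

From now on fix a BS $b$, and drop the index $b$ from $X_b,Y_b,m_b$. Let $\E_\sigma$ denote the average over $\nu_d$ conditioned on $b\notin S$. The conditioning changes the average of $\E|Y(\sigma)|$ by at most $d/|J|=o(1)$.

Let $g=(g^c)_{c\in J\setminus\{b\}}$, where $g^c=\sqrt2\,\bh_{k_c^1,b}$. In real coordinates, $g$ is a standard Gaussian vector. With an independent standard Brownian motion $B_t$, put $y_t=tg+B_t$. Let $\cF_t$ be generated by $(y_s)_{s\le t}$ and by all the vectors of $\mathbf H_b$ that are not in $g$. Given $\cF_t$, the vector $g$ is Gaussian with mean $y_t/(1+t)$ and covariance $\mathbf I/(1+t)$. None of these objects depends on $d$. Define
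\[
M_t(\sigma)=\E[X(\sigma)\mid\cF_t],\qquad\xi_t(\sigma)=\Cov(X(\sigma),g\mid\cF_t).
\]
Since $|X|\le1$, the Cauchy--Schwarz inequality gives $\|\xi_t(\sigma)\|^2\le1/t$.

A schedule $\sigma$ with set $S$ has $n-1-d$ nulling vectors outside $g$. Let $U_\sigma$ be their orthogonal complement, of dimension $d+r$. Then $X(\sigma)$ depends on $g$ only through the complex span of the projections of $(g^c)_{c\in S}$ onto $U_\sigma$.

{\em Step 2 (Only times $t$ comparable to $d$ matter).} Let $L\ge2$ be an integer and let $d\ge L$. We show that
\begin{equation}\label{eqn:ends}
\E|M_{d/L}(\sigma)|\le\sqrt r\,(2/L)^{1/4},\qquad\E|X(\sigma)-M_{dL}(\sigma)|\le3(5/L)^{1/3}.
\end{equation}
Let $g'$ be a conditionally independent copy of $g$ given $\cF_t$, and let $X',G',\bP'$ be computed with $g'$ in place of $g$. The pair $(g,g')$ is Gaussian with coordinatewise correlation $\rho=t/(1+t)$, and $\E M_t^2=\E[XX']$.

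Condition on the vectors outside $g$, and let $X=\sum_{T\subseteq S}X_T$ be the Hoeffding decomposition in the independent vectors $g^c$. The Hermite expansion of $X_T$ has no terms of degree below $|T|$. Therefore
\[
\E[XX']\le\sum_T\rho^{|T|}\E X_T^2=\E[XX''],
\]
where $X''$ is obtained by resampling each $g^c$, $c\in S$, independently with probability $1-\rho$. Resampling $\ell$ vectors has the same law as changing the MSs of $\ell$ cells. Here $\ell$ is binomial with parameters $d$ and $1-\rho$, so $\E[1/(\ell+1)]\le(1+t)/d$. By Lemma \ref{Lem:decor},
\[
\E M_t^2\le\E\frac r{\sqrt{r+\ell}}\le r\sqrt{\frac{1+t}d}.
\]
Taking $t=d/L$ gives the first bound in \eqref{eqn:ends}.

For the second bound, we use the Maurey--Pisier rotation argument. Write $g'=g\cos\alpha+z\sin\alpha$, where $\cos\alpha=\rho$, $\alpha\in[0,\pi/2]$, and $z$ is an independent standard Gaussian vector. At each point of the path $g\cos u+z\sin u$, position and velocity are independent standard Gaussian vectors. In coordinates on $U_\sigma$, the ZF projector is $\bP=\mathbf I-\bA^+\bA$, where $\bA$ is as in (F2) and $\bA^+$ is its pseudoinverse. The rank-deficient matrices have real codimension $2(r+1)$, so the path avoids them almost surely. Along the path,
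\[
\dot\bP=-\bA^+\dot\bA\bP-(\bA^+\dot\bA\bP)^*,\qquad
\E\|\dot\bP\|_F^2=2r\,\E\tr(\bA\bA^*)^{-1}=2d .
\]
The direct channel is independent of $\bP$ and $\bP'$, and $\tr(\bP-\bP')=0$. Using $\alpha^2\le\frac{\pi^2}4(1-\cos\alpha)$, we obtain
\[
\E(G_b(\sigma)-G')^2=\E\|\bP-\bP'\|_F^2\le2d\alpha^2\le\frac{5d}{1+t}.
\]
Take $t=dL$. Chebyshev's inequality and (F3) with $a=(5/L)^{1/3}$ give $\E|X-M_t|\le\E|X-X'|\le3a$, as required.

{\em Step 3 (The vectors $\xi_t(\sigma)$ spread over order $n^2$ directions).} In real coordinates, let $\boldsymbol\Gamma_t=\E_\sigma[\xi_t(\sigma)\xi_t(\sigma)^T]$. We show that
\begin{equation}\label{eqn:spread}
\E\tr\boldsymbol\Gamma_t^2=\E_\sigma\E_\tau\E\langle\xi_t(\sigma),\xi_t(\tau)\rangle^2\le\frac C{t^2n^2}.
\end{equation}
Write $\xi^c(\sigma)\in\mathbb C^N$ for the block of $\xi_t(\sigma)$ belonging to $g^c$. The conditional covariance of $g$ is a multiple of the identity. Hence $\xi^c(\sigma)=0$ for $c\notin S$, and $\xi^c(\sigma)\in U_\sigma$ for $c\in S$.

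The matrix $\boldsymbol\Xi=(\xi^c(\sigma))_{c\in S}$ is a function of $(y_t^c)_{c\in S}$, of the nulling vectors of $\sigma$ outside $g$, and of $\bh_{\sigma_b,b}$. This function has two symmetries. First, applying a unitary map of $\mathbb C^N$ to all its arguments applies the same map to $\boldsymbol\Xi$. Second, multiplying $(y_t^c)_{c\in S}$ on the right by a $d\times d$ unitary matrix multiplies $\boldsymbol\Xi$ by the same matrix, because $X$ depends only on a span. By the second symmetry, $\xi^c(\sigma)$ has the law of $\boldsymbol\Xi\mathbf u$, where $\mathbf u$ is an independent uniform unit vector in $\mathbb C^d$. The singular value decomposition and Jensen's inequality give
\begin{equation}\label{eqn:fourth}
\E\|\xi^c(\sigma)\|^4\le\E\|\boldsymbol\Xi\|_F^4\;\E|u_1|^4\le\frac2{t^2d^2}.
\end{equation}

Now fix $\sigma,\tau$ with sets $S,T$. Let $\ell=|S\cap T|$, and let $\Delta$ be the number of cells other than $b$ in which they differ. Because of the fair choices on $J'$, the pairs with $\Delta<\beta n/4$ have exponentially small probability. They contribute at most $t^{-2}e^{-\Omega(n)}$ to \eqref{eqn:spread}. So assume that $\Delta\ge\beta n/4$.

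Condition on the common nulling vectors outside $g$, on $(y_t^c)_{c\in S\cap T}$, and on $\bh_{\sigma_b,b}$ and $\bh_{\tau_b,b}$. Let $\mathcal V$ be the orthogonal complement of those common nulling vectors. It has dimension $r+\Delta+\ell$. Let $\mathcal V_0$ be the span of the projections onto $\mathcal V$ of the other conditioned vectors, and let $\mathcal V_1$ be the complement of $\mathcal V_0$ in $\mathcal V$. Then $\dim\mathcal V_0\le\ell+2$ and $\dim\mathcal V_1\ge\Delta-1$. Denote the two projectors by $\boldsymbol\Pi_0$ and $\boldsymbol\Pi_1$, and let $c\in S\cap T$.

The remaining arguments of $\xi_t(\sigma)$ and $\xi_t(\tau)$ are disjoint sets of independent isotropic Gaussian vectors. Hence $\xi_t(\sigma)$ and $\xi_t(\tau)$ are conditionally independent. Unitary maps of $\mathcal V_1$, extended by the identity, fix all the conditioned vectors. By the first symmetry they preserve both conditional laws. With \eqref{eqn:fourth}, this gives
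\[
\E|\xi^c(\sigma)^*\boldsymbol\Pi_1\xi^c(\tau)|^2\le\frac{\E[\|\xi^c(\sigma)\|^2\|\xi^c(\tau)\|^2]}{\Delta-1}\le\frac C{t^2d^2n}.
\]
Conditionally, $U_\sigma$ is a uniformly random $(d+r)$-dimensional subspace of $\mathcal V$. If $\bP_{U_\sigma}$ is its projector, then $\|\boldsymbol\Pi_0\xi^c(\sigma)\|^2\le t^{-1}\tr\boldsymbol\Pi_0\bP_{U_\sigma}$, and likewise for $\tau$. By the Cauchy--Schwarz inequality, (F1) and $d^6\le n$,
\[
\E|\xi^c(\sigma)^*\boldsymbol\Pi_0\xi^c(\tau)|^2\le\frac{(d+r+2)^4}{t^2\Delta^2}\le\frac C{t^2d^2n}.
\]
Only the $\ell$ common blocks contribute to the inner product, and they lie in $\mathcal V$. Therefore $\E\langle\xi_t(\sigma),\xi_t(\tau)\rangle^2\le C\ell^2/(t^2d^2n)$. Finally, $S$ and $T$ are independent uniform $d$-subsets of a set of size at least $\beta n-1$. So $\E_\sigma\E_\tau\ell^2\le C(d^2/n+d^4/n^2)\le Cd^2/n$, and \eqref{eqn:spread} follows.

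{\em Step 4 (Information carried by the message).} Put
\[
v_t=\E[g\mid\cF_t,m]-\E[g\mid\cF_t].
\]
We use three standard facts of filtering \cite[Chs.\ 7 and 8]{LiptserShiryaev}. The innovation $\tilde B_t=y_t-\int_0^t\E[g\mid\cF_s]\,ds$ is an $(\cF_t)$-Brownian motion. We have $dM_t(\sigma)=\langle\xi_t(\sigma),d\tilde B_t\rangle$. The process $\tilde B_t-\int_0^tv_s\,ds$ is a Brownian motion for the filtration enlarged by $m$.

Duncan's formula \cite{Duncan} states that the mutual information between $g$ and $(y_s)_{s\le t}$ is half the time integral of the causal mean square error. Apply it conditionally on $\cF_0$, then conditionally on $(\cF_0,m)$, and subtract. Since $m$ is determined by $g$ and $\cF_0$, we get
\[
\frac12\int_0^t\E\|v_s\|^2ds=I\big(m;(y_s)_{s\le t}\mid\cF_0\big)\le R\log2 .
\]
In particular,
\begin{equation}\label{eqn:budget}
\int_0^\infty\E\|v_t\|^2dt\le2R .
\end{equation}

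Split $\xi_t=\xi_t^{\rm hi}+\xi_t^{\rm lo}$, where $\xi_t^{\rm hi}$ is the projection onto the eigenspaces of $\boldsymbol\Gamma_t$ with eigenvalues above $L/(tn^2)$. Both parts are $(\cF_t)$-adapted. By \eqref{eqn:spread},
\[
\E_\sigma\E\|\xi_t^{\rm hi}(\sigma)\|^2\le\frac{tn^2}L\,\E\tr\boldsymbol\Gamma_t^2\le\frac C{Lt}.
\]
The It\^o isometry then gives
\begin{equation}\label{eqn:hi}
\E_\sigma\E\Big|\int_{d/L}^{dL}\langle\xi_t^{\rm hi}(\sigma),d\tilde B_t\rangle\Big|\le\Big(\frac{C\log L}L\Big)^{1/2}.
\end{equation}
For the other part, $\E_\sigma\langle\xi_t^{\rm lo}(\sigma),v_t\rangle^2\le L\|v_t\|^2/(tn^2)$. Given $m$, the integral against $d\tilde B_t-v_t\,dt$ has mean zero. Hence
\begin{align}
\E_\sigma\E\Big|\E\Big[\int_{d/L}^{dL}\langle\xi_t^{\rm lo}(\sigma),d\tilde B_t\rangle\,\Big|\,m\Big]\Big|
&\le\int_{d/L}^{dL}\sqrt{\frac L{tn^2}}\;\E\|v_t\|\,dt\nonumber\\
&\le\Big(\frac{2L\log L}{n^2}\int_{d/L}^{dL}\E\|v_t\|^2dt\Big)^{1/2}.\label{eqn:lo}
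\end{align}
Write $X=M_{d/L}+(M_{dL}-M_{d/L})+(X-M_{dL})$ and condition on $m$. Fix $L=L(r,K,\eta)$ so large that the bounds in \eqref{eqn:ends} and \eqref{eqn:hi} sum to at most $\eta/3$. Then
\begin{equation}\label{eqn:scale}
\E_\sigma\E|Y(\sigma)|\le\frac\eta3+\Big(\frac{2L\log L}{n^2}\int_{d/L}^{dL}\E\|v_t\|^2dt\Big)^{1/2}.
\end{equation}

{\em Step 5 (Averaging over the scales).} Take $d=L^2,L^4,\dots,L^{2i_0}$, where $i_0=\lfloor\log n/(12\log L)\rfloor$. These values satisfy $L\le d\le n^{1/6}$, and the intervals $(d/L,dL)$ are disjoint. By \eqref{eqn:budget} and Jensen's inequality, the average of the last term of \eqref{eqn:scale} over these values is at most
\[
\Big(\frac{4RL\log L}{n^2i_0}\Big)^{1/2}\le\big(96\gamma L\log^2L\big)^{1/2}
\]
for large $n$. Choose $\gamma$ to make this at most $\eta/3$.

Let $\nu$ be the uniform mixture of these distributions $\nu_d$. It does not depend on $b$. Including the $o(1)$ term from Step 1, we have $\sum_\sigma\nu(\sigma)\E|Y_b(\sigma)|\le\eta$ for every $b$ and large $n$. Summing over $b$ contradicts the fact that $\nu$ is supported on $\cA$.

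\section*{Appendix F: Proof of Theorem \ref{Thm:backhaul}}

(a) Let $a_k\in\{-1,1\}$ be the sign of $\mu_k-x_kq_k$. Then
\[
\sum_k|\mu_k-x_kq_k|=\E\sum_ba_{\hat\sigma_b}X_b(\hat\sigma).
\]
We bound the right side for each value of the side information, so we may assume that all maps are deterministic. The schedule $\hat\sigma$ is a function of the messages, and the $\mathbf H_b$ are independent. Therefore
\[
\E\sum_ba_{\hat\sigma_b}X_b(\hat\sigma)=\E\sum_ba_{\hat\sigma_b}Y_b(\hat\sigma)
\le\E\max_{\sigma\in\cA}\Big(\sum_ba_{\sigma_b}Y_b(\sigma)\Big)^++\E\max_{\sigma\notin\cA}\sum_b|Y_b(\sigma)|,
\]
where $\cA$ is the deterministic set of Lemma \ref{Lem:predict} and an empty maximum is zero. For fixed $\sigma$, the $Y_b(\sigma)$ are independent, centered and bounded by $1$ in absolute value. By Hoeffding's lemma and Lemma \ref{Lem:predict}, the first term is at most $\sqrt{2n\log(1+e^{\eta n})}$. By (F4), the second is at most $n(1+\log K)/\log(1/\eta)$. For a small enough $\eta$ and all large $n$, their sum is at most $\varepsilon n$.

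(b) Each BS quantizes each of its at most $2KN^2$ real coordinates. It uses intervals of length $N^{-4}$ covering $[-N,N]$ and two overflow intervals. For $N\ge3$ this makes at most $N^6$ intervals, so $12KN^2\log_2N$ bits suffice. Independently for each $b$, the CM draws $\mathbf H_b'$ from the conditional law of $\mathbf H_b$ given the report. It then applies the given scheduler to $(\mathbf H_b')_b$, which has the same law as the true CSI. With primes denoting quantities computed from $\mathbf H_b'$, the two rate vectors differ in $\ell_1$ norm by at most
\begin{equation}\label{eqn:quant}
\E\max_\sigma\sum_be_b(\sigma),\qquad e_b(\sigma)=\big|\phi_{\sigma_b}(G_b(\sigma))-\phi_{\sigma_b}(G_b'(\sigma))\big| .
\end{equation}

Fix $\sigma$ and $b$. Let $\bA$ be the $(n-1)\times N$ matrix whose rows are the adjoints of the nulling vectors. With probability $1-o(1)$, the following three bounds hold:
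\[
\|\mathbf H_b-\mathbf H_b'\|_F\le\sqrt{2K}\,N^{-3},\qquad\|\bh_{\sigma_b,b}\|^2\le2N,\qquad\|\bA^+\|\le N .
\]
The first holds when there is no overflow, and the last follows from (F2) and Markov's inequality. The two ZF projectors have equal rank and $\bA'\bP'=0$, so
\[
\|\bP-\bP'\|=\|(\mathbf I-\bP)\bP'\|=\|\bA^+(\bA-\bA')\bP'\|=O(N^{-2}).
\]
It follows that $|G_b(\sigma)-G_b'(\sigma)|=O(1/N)$ with probability $1-o(1)$. By (F3), $\E e_b(\sigma)=o(1)$ uniformly in $\sigma$, $b$ and the functions $\phi_k$. The $e_b(\sigma)$ are independent over $b$, so (F4) shows that \eqref{eqn:quant} is $o(n)$.

\end{document}
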